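\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\im}{\mathrm{i}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Second-order optimal covariance estimation for Gaussian lattice processes with smooth positive spectrum}
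\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample covariances of lattice data are routinely corrected for the bias caused by the edge of the grid and by the estimated mean. First-order theory cannot tell whether such corrections reduce the mean squared error, or by how much it can be reduced at all.

We answer both questions for stationary Gaussian processes on $\Z^d$ with unknown mean and an unknown smooth, positive spectral density. On large rectangles with $N$ sites and comparable sides, a nonparametric estimator has mean squared error $\cV-f(0)^2/N^2+o(N^{-2})$ at any fixed lag. Here $\cV$ is the finite-sample Cram\'er--Rao bound and $f(0)$ is the sum of all covariances. No estimator improves on this by more than $O(N^{-2})$ throughout a neighbourhood. For $d\ge2$, the sample covariance falls short by the equivalent of a number of observations proportional to the boundary. We give the constant explicitly and show that it is positive at every lag unless the process is white noise. If sites are missing at random, a positive fraction of the sample is lost, and the new estimator recovers it. Finally, on rectangles, removing the bias due to the mean costs $3f(0)^2/N^2$ in mean squared error, and no location-invariant estimator avoids this cost throughout a neighbourhood.
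\end{abstract}
\end{frontmatter}

\section{Introduction}

Most analyses of gridded spatial data start from the sample covariances. They require no covariance model, and they feed into model fitting, spectral estimation and kriging. Their accuracy in finite samples is affected by two things: the observation region has an edge, and the mean has to be estimated.

Both have been treated mainly as sources of bias. \citet{guyon} removed the edge bias by dividing by the number of observed pairs, and \citet{dk} reduced it by tapering; see \citet{bo} for a review and \citet{eckle} for irregular sampling. The bias due to the mean was corrected by \citet{vy} for time series and recently by \citet{fj} for planar lattices. In the simulations of the latter paper, the correction lowers the mean squared error (MSE) in some settings and raises it in others.

This leaves open how a covariance should be estimated when the goal is a small MSE. On a full grid, sample covariances are efficient to first order in nonparametric models; see \citet{hi} for time series, and \citet{porat} and \citet{kt} for parametric models. Corrected and uncorrected estimators have the same limit law. They can therefore only be ranked by higher-order terms, and a claim of optimality needs a lower bound of the same precision.

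This paper provides such a theory for Gaussian processes whose spectral density $f$ is smooth and positive. Consider a fixed lag and a square with side $n$ and $N=n^2$ sites. The MSE has terms of order $n^{-2}$, $n^{-3}$ and $n^{-4}$. We determine the best possible coefficient of $n^{-3}$ in the local minimax sense and attain it without knowing $f$. The sample covariance misses it at every lag, unless the process is white noise. The loss is an edge effect in the \emph{variance}. The estimated mean only enters at order $n^{-4}$, and at that order removing its bias increases the risk. The upper and lower bounds hold in every dimension and for irregular regions on which short lags recur often enough.

Our estimator is a minimum variance quadratic unbiased estimator \citep{rao} with estimated weights, or equivalently one scoring step \citep{anderson}. Such estimators have been used for spatial covariance models with finitely many parameters \citep{kitanidis,stein87}. Here there is one parameter for each observed lag and only one realization. Second-order comparisons of estimators go back to \citet{hl}, \citet{levit} and \citet{gs}; see \citet{taniguchi} for parametric time series and \citet{golubev} for a nonparametric problem. \citet{percival} noticed that centering by the sample mean can give a smaller MSE than centering by the true mean. \citet{stein93} used edge corrections to reduce variance for point processes. Our boundary expansion is of the type introduced by \citet{widom}. We are not aware of an earlier second-order efficiency bound for lattice covariances.

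Section~\ref{sec:setup} introduces the setting and the finite-sample information bound. Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:example} evaluates them for an exponential covariance, and Section~\ref{sec:conclusion} concludes. The proofs are given in the Appendix.

\section{The information bound for lattice covariances}\label{sec:setup}

\subsection{Setup and notation}

Let $\{X_t,\ t\in\Z^d\}$ be a real stationary process with mean $\mu$, covariance function $C$ and spectral density $f(\omega)=\sum_rC(r)e^{\im r\cdot\omega}$. For a lag $r\in\Z^d$ put $|r|=\sum_i|r_i|$ and $\br r=1+|r|$. For a sequence $g$ on $\Z^d$ put $\|g\|_{(k)}=\sum_r\br r^k|g(r)|$.

\begin{assumption}[Gaussian process with smooth positive spectrum]\label{ass:C}
The process is Gaussian, and $C$ belongs to the class
\[
\cF=\{C:\ f\ge1/L_0,\ \ \|C\|_{(k)}\le L_k\text{ for all }k\ge0\},
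\]
where $L_0,L_1,\dots$ are finite constants.
\end{assumption}

The constants $L_k$ are arbitrary, and our estimator does not use them. We observe $X=(X_t)_{t\in G}$ on a set $G\subset\Z^d$ of $N$ sites. Let $H=G-G$ be the set of observed lags and $N_r=|\{t\in G:t+r\in G\}|$. We estimate $C(h)$ at a fixed lag $h\in H$.

\begin{assumption}[Recurring lags]\label{ass:G}
For some integer $K$, we have $N_r\ge N/(K\br r^K)$ for all $r\in H$.
\end{assumption}

Let $\partial G$ consist of the sites of $G$ with a nearest neighbour outside $G$, and put
\[
\rho=(|\partial G|/N)^{1/2},\qquad\text{so that}\qquad N^{-1/2}\le\rho\le1 .
\]
Constants $c,c_k$ and those in $O(\cdot)$ may depend on $d$, $h$, $K$, $\cF$ and fixed tuning parameters. They do not depend on $G$, $\mu$ or $C\in\cF$.

\begin{ex}[Two designs]\label{ex:designs}\
\begin{enumerate}[label=(\roman*)]
\item A \emph{rectangle} with sides $n_1,\dots,n_d$ satisfies Assumption~\ref{ass:G} with $K=d$, because $1-|r_i|/n_i\ge1/(1+|r_i|)$ for $|r_i|<n_i$. With $n=\min_in_i$ we have $\rho^2\le2d/n$.
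\item A \emph{thinned cube} is $G=\{t\in\{1,\dots,n\}^d:\xi_t=1\}$, where the $\xi_t$ are i.i.d.\ Bernoulli variables with parameter $p\in(0,1)$, independent of the process. Risks are conditional on $G$. Almost surely, Assumption~\ref{ass:G} holds for large $n$ with $K=K(p,d)$. For $|r|\le n/2$ this follows from the bounded differences inequality and the Borel--Cantelli lemma. For the other lags it follows from $N_r\ge1$.
\end{enumerate}
\end{ex}

\subsection{Sample covariances and the best quadratic estimator}

For a sequence $g$, let $T(g)=(g(t-s))_{t,s\in G}$, and let $\cT$ be the space of these Toeplitz matrices. The covariance matrix of $X$ is $\Sigma=T(C)$. Let $\cZ$ be the orthogonal complement of $\cT$ for the Frobenius norm $\|\cdot\|_F$. It consists of the matrices whose entries sum to zero along every diagonal $\{t-s=r\}$. Let $\varphi_r$ be the sequence that puts mass $1/2$ at each of $r$ and $-r$, and set
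\[
J_r=T(\varphi_r)/N_r,\qquad u=N^{-1/2}(1,\dots,1)^\top,\qquad \Pi=I-uu^\top .
\]
The standard sample covariance is
\[
\widehat C(r)=\frac1{N_r}\sum_{t,\,t+r\in G}(X_{t+r}-\overline X)(X_t-\overline X)=X^\top\Pi J_r\Pi X .
\]

Suppose for the moment that $\mu=0$ is known. Then $X^\top AX$ is unbiased for $C(h)$ under every stationary model whenever $A\in J_h+\cZ$. If $X$ has a positive definite covariance matrix $S$, its variance $2\tr(ASAS)$ is minimized over the symmetric matrices of this set by the unique solution $A=A(S)$ of
\begin{equation}\label{eq:normal}
A-J_h\in\cZ,\qquad SAS\in\cT
\end{equation}
\citep{rao}. We write $B(S)=A(S)-J_h$. With $A=A(\Sigma)$ and $B=B(\Sigma)$, define
\begin{equation}\label{eq:VD}
\cV(C)=2\tr(A\Sigma A\Sigma),\qquad \Delta(C)=2\tr(B\Sigma B\Sigma).
\end{equation}
By \eqref{eq:normal}, the sample covariance with known mean has variance $2\tr(J_h\Sigma J_h\Sigma)=\cV+\Delta$. Since $\|A\|_F\ge\|J_h\|_F$, the quantity $\cV$ is of exact order $1/N$.

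The Gaussian score in the Toeplitz direction $\Sigma A\Sigma$ is $(X^\top AX-C(h))/2$. Hence $\cV$ is the finite-sample Cram\'er--Rao bound for $C(h)$, and $\Delta$ is the amount by which the sample covariance misses it. The form $X^\top AX$ is not feasible, because $A$ depends on $C$.

\section{Edge-corrected covariance estimation}\label{sec:main}

\subsection{The estimator and its mean squared error}

Fix a small $\eta>0$ and put $m=\lceil N^\eta\rceil$. The pilot $\widetilde\Sigma$ is the Toeplitz matrix with entries $\widehat C(r)$ for $|r|\le m$ and zero at all other lags. If it is not positive definite with condition number at most $N$, we replace it by the identity. With $Y=\Pi X$, the \emph{edge-corrected covariances} $\check C(r)$, $r\in H$, solve the weighted least squares problem
\begin{equation}\label{eq:gls}
T(\check C)=\operatorname*{arg\,min}_{T\in\cT}\ \bigl\|\widetilde\Sigma^{-1/2}(YY^\top-T)\widetilde\Sigma^{-1/2}\bigr\|_F .
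\end{equation}
The identity as weight matrix would give back $\widehat C$. The normal equations of \eqref{eq:gls}, together with \eqref{eq:normal}, show that $\check C(h)=Y^\top A(\widetilde\Sigma)Y$.

To study the effect of the mean, we add a multiple of $\widehat f_0=\sum_{r\in H,\,|r|\le m}\widehat C(r)$. For a fixed real $\tau$, let
\[
\check C_\tau=\check C(h)+\tau\widehat f_0/N,\qquad \widehat C_\tau=\widehat C(h)+\tau\widehat f_0/N .
\]

\begin{theorem}[Mean squared error]\label{thm:upper}
Let Assumptions~\ref{ass:C} and \ref{ass:G} hold and let $0<\epsilon\le1/4$. There is $\eta_0=\eta_0(\epsilon,d,K)>0$ such that, for every fixed $\eta\in(0,\eta_0]$,
\begin{align*}
\MSE(\check C_\tau)&=\cV+(\tau^2+2\tau-1)\frac{f(0)^2}{N^2}+O(\rho N^{-2+\epsilon}),\\
\MSE(\widehat C_\tau)&=\cV+\Delta+(\tau^2+2\tau-1)\frac{f(0)^2}{N^2}+O(\rho N^{-2+\epsilon}).
\end{align*}
Both estimators have bias $(\tau-1)f(0)/N+O(\rho N^{-1+\epsilon})$.
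\end{theorem}

\begin{remark}[On the expansion]\
\begin{enumerate}[label=(\roman*)]
\item On every design satisfying Assumption~\ref{ass:G}, the estimator $\check C_\tau$ attains $\cV$ with relative error $O(N^{-1+\epsilon})$.
\item On rectangles with comparable sides, the remainder is $o(N^{-2})$ when $\epsilon<1/(2d)$. Estimating the weights then costs less than one observation.
\item On such rectangles, $\tau=1$ removes the leading bias and \emph{raises} the MSE by $3f(0)^2/N^2$ compared with $\tau=0$. The best choice is $\tau=-1$, which doubles the bias. The reason is that the correction term is positively correlated with the estimator to which it is added.
\end{enumerate}
\end{remark}

\subsection{Lower bounds for arbitrary estimators}

A biased estimator can beat $\cV$ at a single $C$, so a lower bound has to refer to a neighbourhood. An estimator is \emph{location-invariant} if it does not change when a constant is added to all observations.

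\begin{theorem}[Local lower bounds]\label{thm:lower}
Let Assumptions~\ref{ass:C} and \ref{ass:G} hold. There are constants $\delta_0\in(0,1]$ and $c_k$ with the following property. For every $C\in\cF$ and $G$ there are covariance functions $C_x$, $|x|\le\delta_0$, with spectral densities $f_x\ge1/(2L_0)$ and $\|C_x-C\|_{(k)}\le c_k|x|$ for all $k$, such that the following holds for $0<\delta\le\delta_0$.
\begin{enumerate}[label=(\roman*)]
\item Every estimator $\widehat\theta$ of $C_x(h)$, even one that uses $\mu$ and $C$, satisfies
\[
\sup_{|x|\le\delta}\bigl\{\MSE_x(\widehat\theta)-\cV(C_x)\bigr\}\ge-\frac{\pi^2}{\delta^2N^2}.
\]
\item Suppose that $\widehat\theta$ is location-invariant and that its bias differs from $(\tau-1)f_x(0)/N$ by at most $\beta/N$ for all $|x|\le\delta$. Then
\[
\sup_{|x|\le\delta}\Bigl\{\MSE_x(\widehat\theta)-\cV(C_x)-(\tau^2+2\tau-1)\frac{f_x(0)^2}{N^2}\Bigr\}\ge-c\,\frac{\rho+\beta/\delta}{N^2}.
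\]
\end{enumerate}
\end{theorem}

\begin{remark}[On the lower bounds]\
\begin{enumerate}[label=(\roman*)]
\item All the curves lie in one class of the form $\cF$, so Theorem~\ref{thm:upper} holds uniformly along them.
\item Part (i) covers tapered, bias-corrected, shrinkage and likelihood estimators alike.
\item On rectangles with comparable sides, part (ii) shows that $\check C_\tau$ is optimal up to $o(N^{-2})$ among the location-invariant estimators with the same leading bias. In particular, take any such estimator with bias $o(1/N)$ along the curve. Somewhere on the curve, its MSE exceeds that of $\check C_0$ by at least $(3-o(1))f_x(0)^2/N^2$.
\end{enumerate}
\end{remark}

\subsection{The loss of the sample covariance}

It remains to find the size of $\Delta$. Put $\phi(\omega)=\cos(h\cdot\omega)$. Fix a coordinate $i$, and let $\omega'$ collect the other coordinates of $\omega$. For a function $a=\sum_ja_je^{\im j\omega_i}$, let $\mathsf T(a)=(a_{j-l})_{j,l\ge1}$ be its Toeplitz operator on the half-line. For each $\omega'$ let $f=|\psi|^2$ be the Wiener--Hopf factorization in $\omega_i$, in which $\psi$ and $1/\psi$ contain only nonnegative frequencies. Define
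\begin{equation}\label{eq:kappa}
\kappa_i=\frac1{(2\pi)^{d-1}}\int\bigl\|\mathsf T(\phi f)-\mathsf T(\psi)\mathsf T(\phi)\mathsf T(\overline\psi)\bigr\|_F^2\,d\omega' .
\end{equation}
We call the process white noise if $C(r)=0$ for all $r\ne0$.

\begin{theorem}[Size of the loss]\label{thm:loss}
Let Assumption~\ref{ass:C} hold and let $h$ be any fixed lag.
\begin{enumerate}[label=(\roman*)]
\item On rectangles,
\[
\Delta=\frac4N\sum_{i=1}^d\frac{\kappa_i}{n_i}+O\Bigl(\frac1{Nn^2}\Bigr).
\]
\item We have $\kappa_1=\dots=\kappa_d=0$ if and only if the process is white noise.
\item On thinned cubes, $\liminf_{n\to\infty}N\Delta>0$ almost surely, unless the process is white noise.
\end{enumerate}
\end{theorem}

On thinned cubes, the sample covariance of a dependent process is thus inefficient already to first order, whereas $\check C(h)$ is efficient. For rectangles, the three theorems combine as follows.

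\begin{corollary}[Optimal edge correction]\label{cor}
Let Assumption~\ref{ass:C} hold and let $d\ge2$. Consider rectangles with $n\to\infty$ and $\max_in_i/n$ bounded, and take $\epsilon=1/(4d)$ in Theorem~\ref{thm:upper}.
\begin{enumerate}[label=(\roman*)]
\item Uniformly on $\cF$,
\[
\MSE(\widehat C(h))-\MSE(\check C(h))=\frac4N\sum_{i=1}^d\frac{\kappa_i}{n_i}+O\Bigl(\frac1{Nn^2}\Bigr).
\]
\item For fixed $\delta\le\delta_0$, no estimator improves on $\check C(h)$ by more than $O(N^{-2})$ at all points $C_x$, $|x|\le\delta$.
\item For all large $n$ and all $C\in\cF$, the estimator $\check C_{-1}$ has a smaller MSE than $\widehat C(h)$, than its bias-corrected version $\widehat C_1$, and than every estimator that is unbiased for all stationary Gaussian processes with known mean.
\end{enumerate}
\end{corollary}

By Bartlett's formula, $N\cV\to V=2(2\pi)^{-d}\int\phi^2f^2$ on these rectangles. The loss in (i) therefore corresponds to about $(4/V)\sum_i\kappa_iN/n_i$ observations. This is the deficiency of the sample covariance in the sense of \citet{hl}.

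\subsection{Bias correction with a fixed cutoff}

The same calculation gives the risk of the estimator $\widehat C^*_W(h)$ of \citet{fj}. It is obtained by applying the inverse of their reduced weight matrix to the sample covariances in a window $W=\{r:|r_1|\le m_1,\ |r_2|\le m_2\}$. Put
\[
f_W=\sum_{r\in W}C(r),\qquad g_W=\sum_{r\in W}(C*C)(h+r).
\]

\begin{proposition}[Effect of the matrix correction]\label{prop:fj}
Let Assumption~\ref{ass:C} hold, let $d=2$, and fix a window $W\ni h$. On rectangles, as $n\to\infty$,
\[
\MSE(\widehat C_W^*(h))-\MSE(\widehat C(h))=\frac{f_W^2-2f_Wf(0)+4g_W+O(n^{-1/2})}{N^2}.
\]
\end{proposition}

The leading coefficient can be negative for a window that is small compared with the range of dependence. It tends to $3f(0)^2$ as the window grows.

\section{Illustration: the separable exponential model}\label{sec:example}

Let $C(r)=q^{|r_1|+|r_2|}$ with $q=e^{-1/\lambda}$, and consider the variance $C(0)$ on an $n\times n$ grid. For $h=0$ the operator in \eqref{eq:kappa} is $\mathsf H\mathsf H^*$, where $\mathsf H=(\psi_{j+l-1})_{j,l\ge1}$. In this model it has rank one, and we obtain
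\[
\kappa_1=\kappa_2=\frac{1+q^2}{1-q^2}\cdot\frac{q^4}{(1-q^2)^2},\qquad V=2\Bigl(\frac{1+q^2}{1-q^2}\Bigr)^2 .
\]
For fixed $\lambda$, Corollary~\ref{cor} gives
\[
\frac{\MSE(\check C(0))}{\MSE(\widehat C(0))}=1-\frac{4}{n(e^{4/\lambda}-1)}+O(n^{-2}).
\]
The edge correction is thus worth as much as an extra frame of width $1/(e^{4/\lambda}-1)$ around the grid, which is about $\lambda/4$ for large $\lambda$.

Proposition~\ref{prop:fj} can be compared with the Monte Carlo results in Table~1 of \citet{fj}. It predicts the MSE ratio $1+(f_W^2-2f_Wf(0)+4g_W)/(NV)$ between their estimator and the sample covariance. For $\lambda=2$, $n=30$ and $h=0$ the values are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
cutoff $m_1=m_2$ & 1 & 2 & 5 & 10\\
\midrule
predicted ratio & 1.001 & 1.014 & 1.063 & 1.094\\
reported ratio & 1.003 & 1.016 & 1.063 & 1.100\\
\bottomrule
\end{tabular}
\end{center}

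\section{Conclusion}\label{sec:conclusion}

For Gaussian lattice processes with smooth positive spectrum, observed on rectangles with comparable sides, we have determined the locally attainable MSE of a covariance up to $O(N^{-2})$ and given an estimator that attains it. In two or more dimensions, the largest avoidable error of the sample covariance is a boundary term in its variance. The estimated mean has a smaller effect, and removing its bias increases the risk.

The constants depend on the class $\cF$. The results therefore do not cover long memory or a range of dependence comparable with the grid, where bias correction may well reduce the MSE. We have not studied the new estimator by simulation. Non-Gaussian processes, for which fourth cumulants enter the optimal weights, also remain open.

\appendix

\section{Bounds on the optimal weights}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Let $\|M\|_\circ$ be the largest absolute row or column sum of $M$; it bounds the operator norm of $(|M_{ts}|)$. Put
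\[
\Lambda^kM=(\br{t-s}^kM_{ts})_{t,s},
\]
and let $\cP$ be the orthogonal projection onto $\cZ$. Since $\cP$ subtracts from each diagonal its average, it commutes with $\Lambda^k$. We use $\br{r+r'}\le\br r\br{r'}$ and $\|\Lambda^kT(g)\|_\circ\le\|g\|_{(k)}$ without comment. The Cauchy--Schwarz inequality in each row gives
\begin{equation}\label{eq:row}
\|Mv\|\le c\,\|\Lambda^dM\|_F\max_t|v_t| .
\end{equation}
For a complex sequence $a$, define the boundary matrix
\[
E(a)=T(a*\varphi_h*a)-T(a)T(\varphi_h)T(a).
\]

\begin{lemma}[Elementary bounds]\label{lem:elem}\
\begin{enumerate}[label=(\roman*)]
\item $N-N_r\le|r||\partial G|$, and $\|T(g)u-\sum_rg(r)\,u\|\le\rho\|g\|_{(1)}$.
\item $\|\Lambda^kE(a)\|_F\le c_k\|a\|_{(k+1)}^2|\partial G|^{1/2}$. The absolute entries of $\Lambda^kE(a)$ sum to at most $c_k\|a\|_{(k+1)}^2|\partial G|$.
\item Let $S$ be indexed by any subset of $\Z^d$. If $|S_{ts}|\le a(t-s)$ with $\|a\|_{(k)}\le L$, and $\|S^{-1}\|\le L$, then $|(S^{-1})_{ts}|\le c(k,L)\br{t-s}^{-k}$.
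\item For $S=T(a)$, any matrix $M$ and $k\ge1$,
\begin{align*}
\|\Lambda^k(SMS)-S(\Lambda^kM)S\|_F\le{}&c_k\|a\|_{(1)}^2\|\Lambda^{k-1}M\|_F\\
&+c_k\|a\|_{(0)}\min\bigl\{\|a\|_{(k)}\|M\|_F,\ \|\Lambda^kS\|_F\|M\|_\circ\bigr\}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_r$ be the Toeplitz matrix of the unit mass at $r$.

(i) Fix a nearest-neighbour path of length $|r|$ from $0$ to $r$. If $t\in G$ and $t+r\notin G$, the translated path meets $\partial G$ at one of its first $|r|$ sites. That site and its position on the path determine $t$. The second claim follows from $\|T_ru-u\|^2=(N-N_r)/N$.

(ii) The matrix $T_{r+r'+r''}-T_rT_{r'}T_{r''}$ is supported on one diagonal and has entries $0$ and $1$. Row $t$ can be nonzero only if $t-r\notin G$ or $t-r-r'\notin G$. By (i), there are at most $2\br r\br{r'}|\partial G|$ such rows. Now sum against $|a(r)\varphi_h(r')a(r'')|$.

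(iii) This is a simple case of the results of \citet{jaffard}. The matrices $S(\omega)=(e^{\im\omega\cdot(t-s)}S_{ts})$ are unitarily equivalent to $S$, and their derivatives up to order $k$ are bounded in operator norm. The same therefore holds for $S(\omega)^{-1}=(e^{\im\omega\cdot(t-s)}(S^{-1})_{ts})$. Each entry of a matrix is bounded by its operator norm.

(iv) The $(t,s)$ entry of the difference is $\sum_{y,z}(\br{t-s}^k-\br{y-z}^k)S_{ty}M_{yz}S_{zs}$, and
\[
\bigl|\br{t-s}^k-\br{y-z}^k\bigr|\le c_k\bigl[(|t-y|+|z-s|)\br{y-z}^{k-1}+|t-y|^k+|z-s|^k\bigr].
\]
Take absolute values. In each of the resulting triple products, bound one factor in $\|\cdot\|_F$ and the other two in $\|\cdot\|_\circ$.
\end{proof}

\begin{lemma}[The correction is of boundary size]\label{lem:B}
Let Assumption~\ref{ass:G} hold, and let $f\ge1/L$ and $\|C\|_{(k+1)}\le L$. There is $c_0=c_0(L)>0$ such that, for every even complex sequence $e$ on $H$ with $\|e\|_{(k+1)}<c_0$, equation \eqref{eq:normal} with $S=T(C+e)$ has a unique complex solution. It is symmetric and holomorphic in $e$, and
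\[
\|\Lambda^kB(S)\|_F\le c\,\rho N^{-1/2},
\]
where $c$ depends only on $k$, $L$, $d$, $h$ and $K$.
\end{lemma}

\begin{proof}
We have $\|S-\Sigma\|\le c_0$. For small $c_0$ this gives $\operatorname{Re}\tr(M^*SMS)\ge\|M\|_F^2/(2L^2)$ for all $M$. Hence
\begin{equation}\label{eq:coercive}
\|M\|_F\le2L^2\|\cP(SMS)\|_F\qquad(M\in\cZ).
\end{equation}
Equation \eqref{eq:normal} says that $B\in\cZ$ and
\begin{equation}\label{eq:Beq}
\cP(SBS)=-\cP(SJ_hS)=N_h^{-1}\cP E(C+e).
\end{equation}
By \eqref{eq:coercive} this linear system is nonsingular. Its coefficients are polynomials in $e$, so the solution is holomorphic. It is symmetric by uniqueness.

Apply \eqref{eq:coercive} to $\Lambda^jB\in\cZ$ for $j\le k$. By \eqref{eq:Beq} and Lemma~\ref{lem:elem}(ii) and (iv),
\[
\|\Lambda^jB\|_F\le c|\partial G|^{1/2}/N+c\|\Lambda^{j-1}B\|_F,
\]
where the last term is absent for $j=0$. Induction on $j$ completes the proof.
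\end{proof}

Now let $C\in\cF$, and let $A$ be either $J_h$ or $A(\Sigma)$. We record the consequences
\begin{gather}
\Sigma u=f(0)u+O(\rho),\qquad NAu=u+O(\rho),\qquad N\Sigma A\Sigma u=f(0)^2u+O(\rho),\label{eq:u}\\
\|N\Sigma A\Sigma-T(C*\varphi_h*C)\|_F=O(\rho N^{1/2}),\label{eq:SAS}
\end{gather}
with the errors in \eqref{eq:u} measured in Euclidean norm. For $A=J_h$ they follow from Lemma~\ref{lem:elem}(i) and (ii), since $N/N_h=1+O(\rho^2)$. The entries of $u$ and $\Sigma u$ are $O(N^{-1/2})$. By \eqref{eq:row} and Lemma~\ref{lem:B}, the vectors $NB(\Sigma)u$ and $NB(\Sigma)\Sigma u$ are therefore $O(\rho)$. Together with $\|B(\Sigma)\|_F=O(\rho N^{-1/2})$, this gives the case $A=A(\Sigma)$.

\section{Proof of Theorem~\ref{thm:upper} and Proposition~\ref{prop:fj}}

The estimators are location-invariant, so we take $\mu=0$. For a symmetric matrix $M$ put $Q_M=X^\top MX-\tr(M\Sigma)$. We use the standard facts
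\begin{gather}
\|Q_M\|_{L^p}\le c_p\|M\|_F,\qquad \E Q_MQ_{M'}=2\tr(M\Sigma M'\Sigma),\notag\\
|\E Q_MQ_{M'}Q_{M''}|=8|\tr(M\Sigma M'\Sigma M''\Sigma)|\le c\|M\|_F\|M'\|_F\|M''\|.\label{eq:third}
\end{gather}
The symbol $\lesssim$ denotes an inequality up to a constant times a power of $m$ whose exponent depends only on $d$ and $K$. We choose $\eta_0$ so that the finitely many powers that occur are $O(N^\epsilon)$. For $r\in H$ with $|r|\le m$, Assumption~\ref{ass:G} gives
\begin{equation}\label{eq:Jr}
\|J_r\|\lesssim N^{-1},\qquad\|J_r\|_F\lesssim N^{-1/2}.
\end{equation}
Moreover, $\Pi J_r\Pi-J_r$ has rank at most two and operator norm $\lesssim N^{-1}$.

\paragraph{Step 1: deterministic weights}
Let $A$ be $J_h$ or $A(\Sigma)$. Let $W=-W$ be a set of lags in $H$ with $|r|\le m$. Put $F=\sum_{r\in W}J_r$ and
\[
U=X^\top\Pi(A+\tau F/N)\Pi X-C(h).
\]
We claim that
\begin{equation}\label{eq:oracle}
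\Bigl|\E U-\frac{\tau f_W-f(0)}N\Bigr|\lesssim\frac\rho N,\qquad
\Bigl|\Var U-2\tr(A\Sigma A\Sigma)-\frac{4\tau g_W-2f(0)^2}{N^2}\Bigr|\lesssim\frac\rho{N^2}.
\end{equation}

Write $\Pi A\Pi=A+R$. By \eqref{eq:u}, we have $NR=-uu^\top+uz^\top+zu^\top$ with $\|z\|=O(\rho)$. Using \eqref{eq:u} again,
\begin{gather*}
N\tr(R\Sigma)=-f(0)+O(\rho),\qquad N^2\E Q_R^2=2f(0)^2+O(\rho),\\
N^2\E Q_RQ_A=-2f(0)^2+O(\rho).
\end{gather*}
Since $\tr(A\Sigma)=C(h)$, this proves \eqref{eq:oracle} for $\tau=0$.

By \eqref{eq:Jr}, the mean of $X^\top\Pi F\Pi X$ differs from $f_W$ by $\lesssim N^{-1}$, and its variance is $\lesssim N^{-1}$. Its covariance with $Q_{\Pi A\Pi}$ differs from $2\tr(F\Sigma A\Sigma)$ by $\lesssim N^{-3/2}\le\rho/N$, because $\|R\|_F$ and $\|\Pi F\Pi-F\|_F$ are $\lesssim N^{-1}$. Finally, $\tr(FT(C*\varphi_h*C))=g_W$, so \eqref{eq:SAS} gives $|N\tr(F\Sigma A\Sigma)-g_W|\lesssim\rho$. This proves \eqref{eq:oracle}.

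Now take $W=\{r\in H:|r|\le m\}$. By Lemma~\ref{lem:elem}(i), every lag outside $W$ has $|r|\ge\min(m,\rho^{-2})$. As $C$ decays faster than any power, $f_W=f(0)+O(\rho)$ and $g_W=f(0)^2+O(\rho)$. Since $(\tau-1)^2+4\tau-2=\tau^2+2\tau-1$, the case $A=J_h$ proves the theorem for $\widehat C_\tau$. The case $A=A(\Sigma)$ proves it for the infeasible version of $\check C_\tau$ that uses the true weights.

\paragraph{Step 2: estimated weights}
Let $U$ be the error of this infeasible version. Then $\check C_\tau-C(h)=U+Z$, where
\[
Z=Y^\top[B(\widetilde\Sigma)-B(\Sigma)]Y .
\]
It suffices to show that
\begin{equation}\label{eq:goal}
\|Z\|_{L^2}\lesssim\rho/N,\qquad|\E UZ|\lesssim\rho/N^2 .
\end{equation}

For $r\in H$ put $e(r)=\widehat C(r)\mathbf 1\{|r|\le m\}-C(r)$. By \eqref{eq:Jr} and the decay of $C$, for every fixed $p$,
\begin{equation}\label{eq:pilot}
\sum_r\br r^{d+1}\|e(r)\|_{L^p}\lesssim N^{-1/2},\qquad\sum_r\br r^{d+1}|\E e(r)|\lesssim N^{-1}.
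\end{equation}
Take $c_0\le1/L_0$ from Lemma~\ref{lem:B} with $k=d$, and let $\Omega=\{\|e\|_{(d+1)}\le c_0/2\}$. By \eqref{eq:pilot} and Markov's inequality, $\Omega^c$ has probability $O(N^{-j})$ for every $j$. On $\Omega$ we have $\widetilde\Sigma=T(C+e)$ once $N$ is large. In every case the condition number of $\widetilde\Sigma$ is at most $N$, so the minimizing property of $A(\widetilde\Sigma)$ gives $\|A(\widetilde\Sigma)\|_F\le N\|J_h\|_F$. Hence $|Z|\le cN\|X\|^2$ always. This bound also disposes of bounded $N$.

Expand $e\mapsto B(T(C+e))$ at $e=0$. The term of order $j\ge1$ has the form
\[
\sum_{r_1,\dots,r_j}e(r_1)\cdots e(r_j)\,B_{r_1\dots r_j},
\]
where each index runs over one representative of each pair $\pm r$ in $H$. The coefficients are deterministic real symmetric matrices in $\cZ$. Cauchy's estimates and Lemma~\ref{lem:B} give, for $j\le3$,
\[
\|\Lambda^dB_{r_1\dots r_j}\|_F\le c\rho N^{-1/2}\prod_l\br{r_l}^{d+1}.
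\]
On $\Omega$ they also bound the Frobenius norm of the remainder after order three by $c\rho N^{-1/2}\|e\|_{(d+1)}^4$.

For symmetric $M\in\cZ$ we have $\tr(M\Sigma)=0$ and $u^\top Mu=0$. Thus $\E Y^\top MY=-2u^\top\Sigma Mu$, and by \eqref{eq:row},
\begin{equation}\label{eq:zero}
|\E Y^\top MY|\le cN^{-1/2}\|\Lambda^dM\|_F,\qquad\|Y^\top MY\|_{L^p}\le c_p\|\Lambda^dM\|_F .
\end{equation}
Let $Z_j$ be the quadratic form in $Y$ of the term of order $j$. By \eqref{eq:pilot}, \eqref{eq:zero} and H\"older's inequality, $\|Z_j\|_{L^4}\lesssim\rho N^{-(j+1)/2}$. On $\Omega$ the remainder contributes at most $c\|X\|^2\rho N^{-1/2}\|e\|_{(d+1)}^4$, whose $L^2$ norm is $\lesssim\rho N^{-3/2}$. The event $\Omega^c$ contributes less than any power of $1/N$. Therefore
\[
\|Z_1\|_{L^2}\lesssim\rho/N,\qquad\|Z-Z_1\|_{L^2}\lesssim\rho N^{-3/2}.
\]

Since $\|U\|_{L^p}\lesssim N^{-1/2}$, it remains to bound
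\[
\E UZ_1=\sum_r\E\bigl[U\,e(r)\,Y^\top B_rY\bigr].
\]
H\"older's inequality alone would give $\rho N^{-3/2}$. Split each of the three factors into its mean and its centered part. By \eqref{eq:oracle}, \eqref{eq:pilot} and \eqref{eq:zero}, the bound for each mean is smaller by a factor $N^{-1/2}$ than the bound for the corresponding $L^p$ norm. The terms that contain a mean therefore sum to $\lesssim\rho N^{-2}$. The fully centered term vanishes for $|r|>m$. For $|r|\le m$, apply \eqref{eq:third} with the operator norm on $\Pi J_r\Pi$. This gives the bound $\lesssim N^{-1/2}\cdot\rho N^{-1/2}\cdot N^{-1}$. Hence \eqref{eq:goal} holds, and the theorem is proved. \qed

\begin{proof}[Proof of Proposition~\ref{prop:fj}]
The reduced weight matrix of \citet{fj} is $I-\mathbf A_2^*\otimes\mathbf A_1^*-\mathbf B_2^*\otimes\mathbf B_1^*+\mathbf D_2^*\otimes\mathbf D_1^*$, restricted to $W$. For a fixed window, every entry of the three factors with index $i$ has the form $(n_i-O(1))/(n_i(n_i-O(1)))$. The matrix thus differs from $I$ by $-N^{-1}(1+O(1/n))$ in every entry, and
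\[
\widehat C^*_W(h)=\widehat C(h)+\frac1N\sum_{r\in W}\bigl(1+O(1/n)\bigr)\widehat C(r)
\]
with deterministic coefficients. The $O(1/n)$ part has mean $O(N^{-1}/n)$ and standard deviation $O(N^{-3/2}/n)$. It changes the MSE by $O(N^{-2}/n)$. Now compare \eqref{eq:oracle} for $\tau=1$ and $\tau=0$, with $A=J_h$ and $m=m_1+m_2$ fixed.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

A straight line in the least favourable direction is not accurate enough for this theorem. We follow that direction as it changes.

\begin{lemma}[Least favourable curve]\label{lem:curve}
There are covariance functions $C_x$, $|x|\le\delta_0$, with the bounds stated in Theorem~\ref{thm:lower}, such that $\Sigma_x=T(C_x)$ satisfies
\begin{equation}\label{eq:ode}
\dot\Sigma_x=2N\,\Sigma_xA(\Sigma_x)\Sigma_x,
\end{equation}
and $\|\dot C_x\|_{(1)}\le c$. The dot denotes the derivative in $x$.
\end{lemma}

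\begin{proof}
Put $\ell=K+d+1$. For $g$ supported on $H$ we have $\|\Lambda^kT(g)\|_F^2=\sum_rN_r\br r^{2k}g(r)^2$. Assumption~\ref{ass:G} therefore gives
\begin{equation}\label{eq:embed}
\|g\|_{(k)}\le cN^{-1/2}\|\Lambda^{k+\ell}T(g)\|_F .
\end{equation}

Consider any covariance function with $f\ge1/L$ and $\|C\|_{(\ell+1)}\le L$. Put $A=A(\Sigma)$, $B=B(\Sigma)$ and $D=2N\Sigma A\Sigma\in\cT$. We first show that
\begin{equation}\label{eq:tame}
\|\Lambda^kD\|_F\le c_k\|\Lambda^k\Sigma\|_F\qquad\text{for all }k\ge0,
\end{equation}
with constants that depend on $C$ only through $L$.

Lemma~\ref{lem:B} gives $\|\Lambda^\ell A\|_F\le cN^{-1/2}$, and hence $\|\Lambda^\ell D\|_F\le cN^{1/2}$. By \eqref{eq:embed}, $\|D\|_\circ\le c$. Lemma~\ref{lem:elem}(iii) gives $\|\Sigma^{-1}\|_\circ\le c$, so $\|A\|_\circ\le c/N$. The second option in Lemma~\ref{lem:elem}(iv) now yields
\begin{equation}\label{eq:comm}
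\|\Lambda^k(\Sigma A\Sigma)-\Sigma(\Lambda^kA)\Sigma\|_F\le c_k\|\Lambda^{k-1}A\|_F+c_k\|\Lambda^k\Sigma\|_F/N .
\end{equation}
Apply \eqref{eq:coercive} to $\Lambda^kB=\Lambda^kA-\Lambda^kJ_h$, and use $\cP\Lambda^k(\Sigma A\Sigma)=0$. This gives
\[
\|\Lambda^kA\|_F\le c_kN^{-1/2}+c_k\|\Lambda^{k-1}A\|_F+c_k\|\Lambda^k\Sigma\|_F/N .
\]
The norm $\|\Lambda^k\Sigma\|_F$ increases with $k$ and is at least $N^{1/2}/L$. By induction, $\|\Lambda^kA\|_F\le c_k\|\Lambda^k\Sigma\|_F/N$. Together with \eqref{eq:comm}, this proves \eqref{eq:tame}.

Equation \eqref{eq:ode} is an ordinary differential equation with a smooth right-hand side on the positive definite matrices in $\cT$. Start it at $\Sigma_0=T(C)$ with $C\in\cF$, and keep $C_x(r)=C(r)$ for $r\notin H$. As long as $\|C_x-C\|_{(\ell+1)}\le1/(2L_0)$, we have $f_x\ge1/(2L_0)$, and \eqref{eq:tame} applies with a fixed $L$. For such $x$ with $|x|\le1$, Gronwall's inequality and $\|\Lambda^k\Sigma_0\|_F\le L_kN^{1/2}$ give $\|\Lambda^k\dot\Sigma_x\|_F\le c_kN^{1/2}$. By \eqref{eq:embed}, $\|\dot C_x\|_{(k)}\le c_k$ for every $k$. The case $k=\ell+1$ shows that the solution exists and stays in the required set for $|x|\le\delta_0$, with $\delta_0$ independent of $G$ and $C$.
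\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the integration by parts behind the van Trees inequality \citep{gill}. Take $\mu=0$. Let $\theta_x=C_x(h)$, and let $b_x$ be the bias of $\widehat\theta$. We omit the index $x$ where convenient. By \eqref{eq:ode} and \eqref{eq:normal},
\[
\dot\theta=\tr(J_h\dot\Sigma)=\tr(A\dot\Sigma)=N\cV .
\]
Let $w(x)=\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. This is a probability density with $\int\dot w^2/w=\pi^2/\delta^2$ and $\int|\dot w|=2/\delta$. We may assume that $\int w\MSE<\infty$.

Let $p_x$, $\sigma_x$ and $\mathcal I_x$ be the density, the score and the Fisher information of the data. In case (i) the data are $X$, and in case (ii) they are $\Pi X$. Integrate $\partial_x[(\widehat\theta-\theta_x)w(x)p_x]$ over $x$ and over the data to get
\[
\int w\,\E[(\widehat\theta-\theta)\sigma]=\int w\dot\theta-\int\dot wb .
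\]
Expanding $0\le\E(\widehat\theta-\theta-b-\sigma/N)^2$ and integrating then gives
\begin{equation}\label{eq:vt}
\int w\MSE\ge\int w\Bigl(2\cV-\frac{\mathcal I}{N^2}\Bigr)+\int\Bigl(wb^2-\frac{2\dot wb}N\Bigr).
\end{equation}

(i) Here $\mathcal I=\frac12\tr[(\Sigma^{-1}\dot\Sigma)^2]=N^2\cV$. The last integrand in \eqref{eq:vt} is at least $-\dot w^2/(wN^2)$, which proves the claim.

(ii) The information in $\Pi X$ is obtained from the same trace formula on replacing $\Sigma^{-1}$ by $\Sigma^{-1}-\Sigma^{-1}uu^\top\Sigma^{-1}/\alpha$, where $\alpha=u^\top\Sigma^{-1}u$. By \eqref{eq:u}, $1/\alpha=f(0)+O(\rho)$ and
\[
\mathcal I=N^2\cV-\frac{4N^2u^\top A\Sigma Au}{\alpha}+\frac{2N^2(u^\top Au)^2}{\alpha^2}=N^2\cV-2f(0)^2+O(\rho).
\]
Next, $\dot\Sigma u=2f(0)^2u+O(\rho)$ by \eqref{eq:u}, while $\dot\Sigma u=\dot f(0)u+O(\rho)$ by Lemma~\ref{lem:elem}(i). Hence $\dot f(0)=2f(0)^2+O(\rho)$. The assumption on $b$ and an integration by parts give
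\[
N^2\int\Bigl(wb^2-\frac{2\dot wb}N\Bigr)\ge\bigl[(\tau-1)^2+4(\tau-1)\bigr]\int wf(0)^2-c(\rho+\beta/\delta).
\]
Insert both results in \eqref{eq:vt} and use $2+(\tau-1)^2+4(\tau-1)=\tau^2+2\tau-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss} and Corollary~\ref{cor}}

\paragraph{Part (i)}
Write $E=E(C)$ and $B=B(\Sigma)$. By \eqref{eq:Beq}, $N_h\Sigma B\Sigma=E-T$ for some symmetric $T\in\cT$. Since $\tr(BT)=0$,
\begin{equation}\label{eq:pyth}
\tfrac12N_h^2\Delta=\tr[(\Sigma^{-1}E)^2]-\tr[(\Sigma^{-1}T)^2],\qquad\tr[(\Sigma^{-1}T)^2]=\tr(MT),
\end{equation}
where $M=\Sigma^{-1}E\Sigma^{-1}$. By Lemma~\ref{lem:elem}(ii) and (iii), the sum $M_r$ of the $r$th diagonal of $M$ is $O(|\partial G|\br r^{-k})$ for every $k$. We have $\tr(MT)\le\|M-\cP M\|_F\|T\|_F$ and $\|T\|_F^2\le c\tr[(\Sigma^{-1}T)^2]$. Therefore
\begin{equation}\label{eq:proj}
\tr[(\Sigma^{-1}T)^2]\le c\|M-\cP M\|_F^2=c\sum_{r\in H}M_r^2/N_r=O(|\partial G|^2/N)=O(N/n^2).
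\end{equation}

We now localize the first trace in \eqref{eq:pyth}. Let $\mathbf C$ and $\Phi$ denote convolution with $C$ and $\varphi_h$ on $\ell^2(\Z^d)$. For an arbitrary set $G\subset\Z^d$, let $\chi_G$ be multiplication by its indicator. Extended by zero, the matrices $\Sigma^{-1}$ and $E$ are
\[
\chi_G(\chi_G\mathbf C\chi_G+I-\chi_G)^{-1}\chi_G\qquad\text{and}\qquad\chi_G\mathbf C(\Phi-\chi_G\Phi\chi_G)\mathbf C\chi_G .
\]
Let $\nu_G(t)$ be the $(t,t)$ entry of $(\Sigma^{-1}E)^2$, and note that $\nu_{\Z^d}=0$.

Take two sets $G$ and $G'$. By telescoping and the resolvent identity, the difference of the two operators $(\Sigma^{-1}E)^2$ is a sum of boundedly many terms $M'(\chi_G-\chi_{G'})M''$. By Lemma~\ref{lem:elem}(iii), the entries of $M'$ and $M''$ decay faster than any power away from the diagonal, uniformly in $G$ and $G'$. Thus
\begin{equation}\label{eq:local}
|\nu_G(t)-\nu_{G'}(t)|\le cR^{-3}\quad\text{if $G$ and $G'$ agree on }\{s:|s-t|<R\}.
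\end{equation}

A rectangle $G$ is the intersection of $2d$ half-spaces $G_1,\dots,G_{2d}$. For $t\in G$, let $R(t)$ be the second smallest of the distances from $t$ to their complements. Use \eqref{eq:local} to compare $G$ with the half-space of the nearest face, and to compare the other half-spaces with $\Z^d$. This gives
\[
\nu_G(t)=\sum_l\nu_{G_l}(t)+O(R(t)^{-3}),\qquad\sum_{t\in G}R(t)^{-3}=O(N/n^2).
\]
For the half-space $\{t_i\ge1\}$, the value $\nu(t)$ depends only on $t_i$ and is $O(t_i^{-3})$. Let $\kappa_i'$ be its sum over $t_i\ge1$. The opposite face has the same sum, by the symmetry $t\mapsto-t$. Hence
\[
\tr[(\Sigma^{-1}E)^2]=2\sum_i\kappa_i'N/n_i+O(N/n^2).
\]

To identify $\kappa_i'$, take the Fourier transform in the coordinates other than $i$. It turns $\Sigma$ and $E$ into $\mathsf T(f)$ and
\[
\mathsf E=\mathsf T(\phi f^2)-\mathsf T(f)\mathsf T(\phi)\mathsf T(f).
\]
The entries $\mathsf E_{jl}$ decay rapidly in $j+l$, uniformly in $\omega'$; see \eqref{eq:Ejl} below. So $\kappa_i'$ is the average over $\omega'$ of $\tr[(\mathsf T(f)^{-1}\mathsf E)^2]$. We have $\mathsf T(\overline\psi a\psi)=\mathsf T(\overline\psi)\mathsf T(a)\mathsf T(\psi)$ for every bounded $a$. This trace is therefore the squared Frobenius norm of
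\[
\mathsf T(\overline\psi)^{-1}\mathsf E\,\mathsf T(\psi)^{-1}=\mathsf T(\phi f)-\mathsf T(\psi)\mathsf T(\phi)\mathsf T(\overline\psi).
\]
Thus $\kappa_i'=\kappa_i$. Part (i) follows from \eqref{eq:pyth}, \eqref{eq:proj} and $N/N_h=1+O(1/n)$.

\paragraph{Part (ii)}
For white noise, $\mathsf E=0$. Conversely, suppose that all $\kappa_i$ vanish, so that $\mathsf E=0$ for every $i$ and almost every $\omega'$. Let $Q(r)$ be the Fourier coefficients of $1/f$; they are real and even.

Fix $i$. Replacing $h$ by $-h$ if necessary, assume $k=h_i\ge0$. Write $f=\sum_j\gamma_je^{\im j\omega_i}$ and $e^{\im h\cdot\omega}=\zeta e^{\im k\omega_i}$, where $\gamma_j$ and $\zeta$ depend on $\omega'$. Then
\begin{equation}\label{eq:Ejl}
2\mathsf E_{jl}=\sum_{y\le0}\bigl(\zeta\gamma_{j-y-k}\overline{\gamma_{l-y}}+\overline\zeta\gamma_{j-y}\overline{\gamma_{l-y-k}}\bigr).
\end{equation}
Subtracting $2\mathsf E_{j+1,l+1}$ leaves only the term $y=0$. Hence $vz^*+zv^*=0$, where $v=(\gamma_j)_{j\ge1}$ and $z=(\zeta\gamma_{j-k})_{j\ge1}$.

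If $k=0$, this reads $(\operatorname{Re}\zeta)vv^*=0$. As $\operatorname{Re}\zeta\ne0$ almost everywhere, $f$ does not depend on $\omega_i$.

If $k\ge1$, then $z\ne0$, and so $v=\im az$ for a real number $a=a(\omega')$. This means that $(1-\im ae^{\im h\cdot\omega})f$ has no positive frequencies in $\omega_i$. The same is then true of the real function $|1-\im ae^{\im h\cdot\omega}|^2f$, which must be constant in $\omega_i$. As a function of $\omega_i$, therefore, $1/f$ is proportional to $1+a^2+2a\sin(h\cdot\omega)$.

In both cases $Q(r)=0$ unless $r_i\in\{0,\pm h_i\}$, and this holds for every $i$. If $h_i\ne0$, we also get $\int(\phi/f)\,d\omega_i=0$, that is,
\[
Q(h+s)=-Q(h-s)\qquad\text{whenever }s_i=0 .
\]
For $s=0$ this gives $Q(h)=0$. If $s_j\ne0$ for some $j$, one of $|h_j\pm s_j|$ exceeds $|h_j|$, so both sides vanish. Thus $Q(r)=0$ whenever $r_i=\pm h_i\ne0$. Altogether $Q$ is supported at the origin, and $f$ is constant.

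\paragraph{Part (iii)}
By \eqref{eq:VD} and \eqref{eq:Beq},
\[
\Delta\ge c\|\Sigma B\Sigma\|_F^2\ge c\|\cP(\Sigma J_h\Sigma)\|_F^2 .
\]
It suffices to find a fixed lag $r$ for which the empirical variance of the entries $(t,t+r)$ of $2N_h\Sigma J_h\Sigma$ has a positive limit. Up to an error that decays with the distance from $t$ to the boundary of the cube, this entry is the translate by $t$ of
\[
\Psi=\sum_y\xi_y\xi_{y+h}\,a(y),\qquad a(y)=C(y)C(y+h-r)+C(y+h)C(y-r).
\]
By the ergodic theorem, the empirical variance converges almost surely to $\Var(\Psi\mid\xi_0=\xi_r=1)$. The function $\Psi$ is continuous in $\xi$, and the Bernoulli measure has full support. So we only need $\Psi$ to be nonconstant on $\{\xi_0=\xi_r=1\}$.

If $h=0$, take $r=0$. Then $\Psi=2\sum_y\xi_yC(y)^2$, which is nonconstant. Now let $h\ne0$. If $C(h)\ne0$, take $r=0$. Otherwise take any $r\ne h$ with $C(h-r)\ne0$. In both cases $r\notin\{h,2h\}$ and $a(0)\ne0$. Set all $\xi_y$ with $y\notin\{0,r,h\}$ to zero. Switching $\xi_h$ then changes $\Psi$ by $a(0)$. \qed

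\begin{proof}[Proof of Corollary~\ref{cor}]
On these rectangles $\rho N^\epsilon\to0$ and $N\ge n^2$. Part (i) follows from Theorems~\ref{thm:upper} and \ref{thm:loss}(i). Part (ii) follows from Theorems~\ref{thm:upper} and \ref{thm:lower}(i). For (iii), Theorem~\ref{thm:upper} gives $\MSE(\check C_{-1})=\cV-2f(0)^2/N^2+o(N^{-2})$. The three competitors have MSE at least $\cV-f(0)^2/N^2-o(N^{-2})$, by the same theorem and the Cram\'er--Rao inequality. Finally, $f(0)\ge1/L_0$ on $\cF$.
\end{proof}

\end{document}
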